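\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\radd}{\rho_{\mathrm{add}}}
\newcommand{\rsub}{\rho_{\mathrm{sub}}}

\title{On the Size of the Hardness Gap for Nash Welfare\\ under Fixed Item Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of maximizing Nash welfare when all item values come from a fixed finite set $A$ of non-negative integers. Fitzsimmons, Viswanathan and Zick proved that it is APX-hard whenever $|A|=3$, with a hardness gap that depends on the three values. We determine how large that gap is, up to a universal constant factor, for every $A$ with at least two elements. Let $a=\min A$ and $c=\max A$. Assuming $\mathrm{P}\ne\mathrm{NP}$, the polynomial-time approximation threshold is $1+\Theta(\Delta(A))$, where
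\[
\Delta(A)=\max_{b\in A,\ b>0}\min\Big\{1-\frac ab,\ 1-\frac bc\Big\}+\frac{a^2}{c^2}\,\mathrm{dist}\Big(\frac{2c}{a},\Z\Big)
\]
and the second term is zero when $a=0$. The lower bound holds for additive valuations. The matching algorithm works for all submodular valuations with marginal values in $A$, using value queries. In particular, the known hardness factor $1+\Omega(1/c^2)$ for the values $\{3,c\}$ with $3\nmid c$ has the optimal order, while the known factor $1+\Omega(1/k)$ for $\{0,k,2k+1\}$ can be raised to a constant independent of $k$.
\end{abstract}

\section{Introduction}

A standard way to divide indivisible items fairly is to maximize the \emph{Nash welfare}, the geometric mean of the agents' utilities. Under additive valuations this problem is APX-hard \cite{Lee}. Agents often report their preferences on a coarse scale, however, so it is natural to restrict item values to a small set $A$.

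It is now known which restrictions make the additive problem tractable. Efficient algorithms exist when $A=\{0,c\}$ \cite{BKVgreedy}, and when $A=\{a,c\}$ and $2c/a$ is an integer \cite{Akrami1,Akrami2}. Akrami et al.\ \cite{Akrami1} proved hardness for the other pairs. Fitzsimmons, Viswanathan and Zick \cite{FVZ} proved APX-hardness for the pairs $\{3,c\}$ with $c>3$ and $3\nmid c$, and for all triples of distinct non-negative values.

These results give each hard set its own gap, and the gaps can be arbitrarily small. For instance, the gaps of \cite{FVZ} tend to zero along both of the families $\{3,c\}$ and $\{0,k,2k+1\}$. This could mean that the problems become easier, or only that the reductions become weaker. We therefore ask:

\begin{quote}
\emph{How does the best approximation factor for Nash welfare depend on the set of allowed values?}
\end{quote}

\subsection{Our Results}

Throughout, $A$ is a finite set of at least two non-negative integers, with $a=\min A$ and $c=\max A$. Write $\|y\|$ for the distance from $y$ to the nearest integer, and define
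\[
\omega(A)=\max_{b\in A,\ b>0}\min\Big\{1-\frac ab,\ 1-\frac bc\Big\},\qquad
\sigma(A)=\begin{cases}\|2s\|/s^2\ \text{ with } s=c/a,& a>0,\\ 0,& a=0.\end{cases}
\]
The quantity $\omega$ measures how far $A$ is from having only two values. The quantity $\sigma$ measures how far its two extreme values are from a tractable pair. Let $\Delta(A)=\omega(A)+\sigma(A)$.

\begin{theorem}\label{thm:main}
There is a universal constant $\kappa>0$ such that the following hold for every $A$.
\begin{enumerate}[(a)]
\item If $\Delta(A)>0$, it is NP-hard to approximate the max Nash welfare within any factor smaller than $\exp(\kappa\Delta(A))$ under additive valuations with values in $A$.
\item For every fixed $\eps>0$, there is a polynomial-time $\exp(7\omega(A)+4\sigma(A)+\eps)$-approximation algorithm for submodular valuations with marginal values in $A$, given by value queries.
\end{enumerate}
\end{theorem}

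Let $\radd(A)$ and $\rsub(A)$ be the infima of the factors achievable in polynomial time for these two classes.

\begin{corollary}\label{cor:main}
If $\mathrm{P}\ne\mathrm{NP}$, then $\kappa\Delta(A)\le\ln\radd(A)\le\ln\rsub(A)\le7\Delta(A)$ for every $A$.
\end{corollary}

Since $\Delta(A)\le3/2$, both thresholds are then $1+\Theta(\Delta(A))$ with universal constants. Table~\ref{tab} gives examples. Of the two families above, the first really does become easier and the second does not.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Value set $A$ & Earlier lower bound & True order\\
\midrule
$\{3,c\}$, $c>3$, $3\nmid c$ & $\Omega(1/c^2)$ \cite{FVZ} & $\boldsymbol{\Theta(1/c^2)}$\\
$\{k,k+1\}$, $k\ge3$ & positive \cite{Akrami1,FVZ} & $\boldsymbol{\Theta(1/k)}$\\
$\{k,k^2+1\}$, $k\ge3$ & positive \cite{Akrami1,FVZ} & $\boldsymbol{\Theta(1/k^3)}$\\
two consecutive Fibonacci numbers $\ge3$ & positive \cite{Akrami1,FVZ} & $\boldsymbol{\Theta(1)}$\\
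$\{0,k,k+1\}$ & $\Omega(1/k)$ \cite{FVZ} & $\boldsymbol{\Theta(1/k)}$\\
$\{0,k,2k+1\}$ & $\Omega(1/k)$ \cite{FVZ} & $\boldsymbol{\Theta(1)}$\\
\bottomrule
\end{tabular}
\caption{The gaps $\radd(A)-1$ and $\rsub(A)-1$, assuming $\mathrm{P}\ne\mathrm{NP}$. The bold column follows from Corollary~\ref{cor:main}.}
\label{tab}
\end{table}

Most of the work concerns two values with ratio $s$. Here the order of the gap is the sawtooth $\|2s\|/s^2$, whatever the denominator of $s$. Rounding $s$ to the nearest multiple of $1/2$ can change the Nash welfare of an allocation by a relative amount of order $\|2s\|/s$. We show that it changes all near-optimal solutions by almost the same amount, which saves a further factor of $s$. Our lower bound shows that no more can be saved.

The theorem also bears on two questions at the end of \cite{FVZ}. That paper asks how much harder fair allocation becomes when additive valuations are replaced by submodular ones. For Nash welfare, assuming $\mathrm{P}\ne\mathrm{NP}$, the gap grows by at most a universal constant factor. It also asks about Nash welfare under $\{2,c\}$-submodular valuations. This class has $\Delta=0$, so it admits a PTAS. We do not address exact computation for it.

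We have not optimized $\kappa$. Our contribution is the dependence on $A$, and we do not improve the numerical hardness factors known for individual sets.

\subsection{Additional Related Work}

For bivalued additive valuations, Akrami et al.\ \cite{Akrami1} give a $1.0345$-approximation, and a hardness factor of $1.000015$ for the values $\{4,5\}$. For half-integer ratios, they show in \cite{Akrami2} that a greedy allocation needs repair at only three consecutive utility levels, and they repair it by matching. We use the same greedy allocation and the same three-level structure. Exact algorithms are known for submodular valuations with marginal values $\{0,1\}$ \cite{BEF} and $\{1,c\}$ \cite{CVZ}.

For general additive valuations, the approximation factor $e^{1/e}$ \cite{BKV} was recently improved by Viswanathan \cite{VisAlg}. Hardness factors approaching $\sqrt{8/7}$ hold already for three values, one of them zero \cite{GHM}. Under the Unique Games Conjecture, the hardness factor for unrestricted values is at least $1.076$ \cite{VisHard}. For egalitarian welfare, Vu et al.\ \cite{Vu} settled the questions of \cite{FVZ} about $\{-2,0,c\}$-valuations. They also approximate bivalued egalitarian welfare by rounding the ratio to a half-integer, and bound the error agent by agent.

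\section{Preliminaries}

An instance has agents $N=\{1,\dots,n\}$, a set $O$ of $m$ items, and valuations $v_i:2^O\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. For $o\notin S$, write $v_i(o\mid S)=v_i(S+o)-v_i(S)$. Following \cite{FVZ}, we call $v_i$ \emph{$A$-submodular} if $v_i(o\mid S)$ always lies in $A$ and does not increase as $S$ grows. An \emph{$A$-valuation} is an additive valuation with item values in $A$. Submodular valuations are accessed by value queries. We rescale $A$ when convenient, and write $y_+=\max\{y,0\}$.

\subsection{Nash Welfare and Approximation}

An allocation $X=(X_1,\dots,X_n)$ is a partition of $O$, and $\NSW(X)=(\prod_iv_i(X_i))^{1/n}$. The max Nash welfare (MNW) problem is to maximize this quantity. A $\rho$-approximation attains at least $1/\rho$ times the optimum. We use one known algorithm for general submodular valuations, and one source of hardness.

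\begin{theorem}[Garg et al.\ \cite{GHLVV}]\label{thm:const}
For every fixed $\eps>0$, MNW under monotone submodular valuations has a polynomial-time $(4+\eps)$-approximation using value queries.
\end{theorem}

\begin{lemma}[Petrank \cite{Petrank}]\label{lem:3dm}
There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. We are given disjoint sets $U_1,U_2,U_3$ of size $k$ and a family of triples in $U_1\times U_2\times U_3$, with each element in at least one and at most three triples. We must distinguish \emph{yes-instances}, which have $k$ pairwise disjoint triples, from \emph{no-instances}, which have at most $(1-\gamma)k$.
\end{lemma}

\subsection{Tools from Matroid Theory}

An \emph{exchange from $i$ to $j$} replaces $h\in\Z^n$ by $h-e_i+e_j$. A non-empty finite set $B\subseteq\Z^n_{\ge0}$ is \emph{M-convex} if it is the set of integer bases of an integral polymatroid. We use the following standard facts \cite{Murota,Schrijver}.
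\begin{enumerate}[label=(M\arabic*)]
\item For distinct $h,h'\in B$, some exchange takes $h$ to a point of $B$ closer to $h'$ in $\ell_1$-distance.
\item A point of $B$ minimizes a separable convex function over $B$ if no exchange within $B$ lowers its value. The minimizers form an M-convex set.
\item Let $F_1,\dots,F_n$ be disjoint finite sets and let $\pi\in\Z_{\ge0}$. Call $F\subseteq\bigcup_iF_i$ independent if some $h\in B$ satisfies $|F\cap F_i|\le h_i+\pi$ for all $i$. This defines a matroid.
\end{enumerate}

In the \emph{matroid parity} problem, the ground set of a matroid is partitioned into pairs, and we seek as many pairs as possible whose union is independent.

\begin{theorem}[Lee, Sviridenko and Vondr\'ak \cite{LSV}]\label{thm:lsv}
For every fixed $\eps>0$, a matroid parity solution with at least $1-\eps$ times the optimal number of pairs can be found in polynomial time, given an independence oracle.
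\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We give one reduction for each term of $\Delta$. Both start from Lemma~\ref{lem:3dm} and have one agent per triple, so $k\le n\le3k$.

We begin with two values. Triple agents and padding items also appear in the reductions of \cite{Akrami1,Vu}. Those reductions make a bundle of high items exactly as valuable as a bundle of low items, so the bundles grow with the denominator of $s$. We always use three high items, and let the two bundles differ slightly in value.

\begin{theorem}\label{thm:two}
Let $s>1$ be rational with $2s\notin\Z$. Under $\{1,s\}$-valuations, it is NP-hard to approximate MNW within any factor smaller than $\exp\big(\gamma\|2s\|/(256s^2)\big)$.
\end{theorem}

\begin{proof}
The number $s$ lies strictly between two consecutive multiples of $1/2$. One is an integer $p\ge1$, and the other is $q/2$ with $q\ge3$ odd. Put $\alpha=s-p$ and $\beta=2s-q$. These have opposite signs, $2|\alpha|+|\beta|=1$, and $\|2s\|=\min\{2|\alpha|,|\beta|\}$. Hence $|\alpha\beta|\ge\|2s\|/4$. Since $p$ is the integer nearest to $s$, we also have $s-1\ge|\alpha|$.

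Define
\[
u_0=p+q,\qquad u_1=s+q=u_0+\alpha,\qquad u_2=2s+p=u_0+\beta,\qquad u_3=3s=u_0+\alpha+\beta.
\]
Let $u^-=\min\{u_1,u_2\}$ and $u^+=\max\{u_1,u_2\}$. The interval $[u^-,u^+]$ has length $|\alpha|+|\beta|<1$ and contains $u_0$ and $u_3$ in its interior. In particular, $3<u^-<u^+<4s$. Moreover,
\begin{equation}\label{eq:ab}
(u_0-u^-)(u^+-u_0)=(u_3-u^-)(u^+-u_3)=|\alpha\beta|.
\end{equation}
We construct the following instance.
\begin{description}
\item[Items:] There is an element item for each member of $U_1\cup U_2\cup U_3$, and there are $(n-k)u_0$ padding items.
\item[Agents:] Each triple is an agent. She values her own three elements at $s$ and every other item at $1$.
\end{description}

($\Longrightarrow$) In a yes-instance, give each of $k$ disjoint triples its three elements, and give every other agent $u_0$ padding items. The logarithms of the utilities sum to $Y=k\ln u_3+(n-k)\ln u_0$.

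($\Longleftarrow$) Let $\Lambda$ be the affine function that agrees with $\ln$ at $u^-$ and $u^+$. Its slope $\lambda$ is at least $1/u^+$. Let $g=\ln-\Lambda$. By concavity, $g\le0$ outside the open interval $(u^-,u^+)$. Inside it, the error formula for linear interpolation gives $g(u)=(u-u^-)(u^+-u)/(2\xi^2)$ for some $\xi\in(u^-,u^+)$. Put
\[
\eta=\frac{|\alpha\beta|}{2(u^+)^2}\ge\frac{\|2s\|}{128s^2}.
\]
By \eqref{eq:ab} and $u^+/u^-<4/3$, both $g_0=g(u_0)$ and $g_3=g(u_3)$ lie in $[\eta,2\eta]$.

Consider an allocation $X$ with positive Nash welfare in a no-instance, and let agent $i$ hold $h_i$ of her own elements. Her utility differs from $u_{h_i}$ by an integer. It therefore equals $u_{h_i}$ or lies outside $[u^-,u^+]$. So $g(v_i(X_i))$ is at most $g_0$ if $h_i=0$, at most $g_3$ if $h_i=3$, and at most $0$ otherwise. In every case,
\begin{equation}\label{eq:g}
g(v_i(X_i))\le g_0+\frac{h_i}{3}(g_3-g_0)-\eta\cdot\mathbf{1}\big[h_i\in\{1,2\}\big].
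\end{equation}
Let $n_j$ be the number of agents with $h_i=j$, and let $w=3k-\sum_ih_i\ge0$. The total utility of $X$ is $ku_3+(n-k)u_0-(s-1)w$. Summing $\ln=\Lambda+g$ over the agents and applying \eqref{eq:g} gives
\[
\sum_i\ln v_i(X_i)\le Y-w\Big(\lambda(s-1)+\frac{g_3-g_0}{3}\Big)-\eta(n_1+n_2)\le Y-\eta(w+n_1+n_2).
\]
The last step uses $\lambda(s-1)\ge|\alpha|/u^+\ge6\eta$ and $|g_3-g_0|\le\eta$.

The agents with $h_i=3$ are disjoint triples, so $n_3\le(1-\gamma)k$. Since $w+n_1+2n_2+3n_3=3k$, it follows that $w+n_1+n_2\ge3\gamma k/2\ge\gamma n/2$. Thus $\ln\NSW(X)\le Y/n-\gamma\eta/2$, which gives the claimed gap.
\end{proof}

For three values, we use the construction of Lenstra, Shmoys and Tardos \cite{LST} for scheduling, and borrow the name ``clog'' from \cite{FVZ}. We bound the value of every possible bundle by a single formula. This treats all triples of values at once, and avoids the loss in \cite{FVZ} when $c$ is just above $2b$.

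\begin{theorem}\label{thm:three}
Let $0\le a<b<c$ and $\omega=\min\{1-a/b,\,1-b/c\}$. Under $\{a,b,c\}$-valuations, it is NP-hard to approximate MNW within any factor smaller than $\exp(\gamma\omega/24)$.
\end{theorem}

\begin{proof}
Scale the values so that $b=1$. Then $a\le1-\omega$ and $(1-\omega)c\ge1$.
\begin{description}
\item[Items:] There are $2k$ element items, one for each member of $U_1\cup U_2$. If $z\in U_3$ lies in $d_z$ triples, there are also $d_z-1$ clogs of type $z$. This makes $n-k$ clogs in total.
\item[Agents:] The agent $(x,y,z)$ values $x$ and $y$ at $1$, the clogs of type $z$ at $c$, and every other item at $a$.
\end{description}
A bundle is \emph{ideal} for $(x,y,z)$ if it equals $\{x,y\}$ or consists of a single clog of type $z$.

($\Longrightarrow$) In a yes-instance, give each of $k$ disjoint triples its two element items, and give every other agent a clog of her type. The product of the utilities is $2^kc^{n-k}$.

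($\Longleftarrow$) Put $\mu=1-\omega/8\ge7/8$, and note that $\mu^3c\ge(1-\omega)c\ge1$. Define
\[
R(e,j)=2(2\mu)^{e-2}(2\mu^2c)^j.
\]
The ideal bundles have values $R(2,0)=2$ and $R(0,1)=c$. We claim that a non-ideal bundle with $e$ element items and $j$ clogs has value at most $\mu R(e,j)$.

First let $j=0$, so that $\mu R(e,0)=(2\mu)^{e-1}$. The claim is clear for $e\le1$. For $e=2$, the value is at most $1+a\le2\mu$. For $e\ge3$, it is at most $e\le(7/4)^{e-1}$.

Now let $j\ge1$. A single clog of the wrong type has value $a\le\mu c$. For larger bundles we bound the value by $e+jc$. The two smallest cases are
\[
1+c\le(2-\omega)c\le2\mu^2c=\mu R(1,1)\qquad\text{and}\qquad 2c\le2\mu^3c^2=\mu R(0,2).
\]
Every other case arises from one of these by adding items. An extra element item multiplies $e+jc$ by at most $3/2$, and multiplies $R$ by $2\mu\ge7/4$. An extra clog multiplies $e+jc$ by at most $2$, and multiplies $R$ by $2\mu^2c\ge2$. This proves the claim.

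In any allocation, the product of $R$ over the $n$ bundles equals
\[
2^n(2\mu)^{2k-2n}(2\mu^2c)^{n-k}=2^kc^{n-k}.
\]
For each $z\in U_3$, choose an agent whose triple contains $z$ and who holds no clog of type $z$. Those chosen agents who have ideal bundles are pairwise disjoint triples. In a no-instance, at least $\gamma k\ge\gamma n/3$ bundles are therefore non-ideal. The Nash welfare is then at most $\mu^{\gamma/3}\le\exp(-\gamma\omega/24)$ times $(2^kc^{n-k})^{1/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\sigma(A)>0$, apply Theorem~\ref{thm:two} to $\{a,c\}$. If $\omega(A)>0$, apply Theorem~\ref{thm:three} to $\{a,b,c\}$, where $b$ attains $\omega(A)$. Since $\max\{\sigma/256,\omega/24\}\ge\Delta/280$, we may take $\kappa=\gamma/280$.
\end{proof}

\section{A Matching Upper Bound for Two Values}\label{sec:two}

We now show that Theorem~\ref{thm:two} has the optimal order, even for submodular valuations.

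\begin{theorem}\label{thm:alg}
Fix a rational $s>1$ and $\eps>0$. Under $\{1,s\}$-submodular valuations, MNW has a polynomial-time $\exp(4\|2s\|/s^2+\eps)$-approximation.
\end{theorem}

\subsection{Profiles and the Greedy Solution}

We may assume $m\ge n$, since otherwise the optimum is zero. As observed in \cite{CVZ}, we can write $v_i(S)=|S|+(s-1)r_i(S)$, where $r_i$ is a matroid rank function.

Call $h\in\Z^n_{\ge0}$ \emph{realizable} if there are disjoint sets $I_1,\dots,I_n$ with $r_i(I_i)=|I_i|=h_i$. Apply matroid union \cite{Schrijver} to the matroids truncated at the ranks $h_i$. This tests realizability and finds the sets $I_i$ in polynomial time. It also shows that $h$ is realizable exactly when
\[
\sum_{i\in J}h_i\le f(J):=\min_{Y\subseteq O}\Big(|O\setminus Y|+\sum_{i\in J}r_i(Y)\Big)\qquad\text{for all }J\subseteq N.
\]
The function $f$ is monotone and $f(\emptyset)=0$. It is also submodular: given minimizers $Y,Y'$ for $J,J'$, use $Y\cap Y'$ for $J\cup J'$ and $Y\cup Y'$ for $J\cap J'$. So for each integer $H$ with $0\le H\le f(N)$, the realizable vectors with sum $H$ form an M-convex set $B$.

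Fix $H$ and put $L=m-H$. A \emph{profile} is a pair $z=(h,\ell)$ with $h\in B$, $\ell\in\Z^n_{\ge0}$ and $\sum_i\ell_i=L$. Its utilities at ratio $s$ are $u_i=sh_i+\ell_i$, and its value is
\[
W_s(z)=\frac1n\sum_i\ln(sh_i+\ell_i).
\]
A profile yields an allocation with utilities at least $u_i$: give agent $i$ the set $I_i$ and any $\ell_i$ of the remaining items. Conversely, an allocation yields a profile, for some $H$, with the same utilities: take $h_i=r_i(X_i)$ and $\ell_i=|X_i|-h_i$. It therefore suffices to maximize $W_s$ approximately for each $H$. The set of profiles does not depend on $s$. We call a profile \emph{positive} if $h_i+\ell_i\ge1$ for all $i$.

Starting anywhere in $B$, make exchanges within $B$ from $i$ to $j$ with $h_i\ge h_j+2$ for as long as possible. Each one lowers $\sum_ih_i^2$, so in polynomial time we stop at some vector $h^*$. By (M2),
\begin{equation}\label{eq:decmin}
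\sum_i\varphi(h^*_i)\le\sum_i\varphi(h_i)\qquad\text{for all }h\in B\text{ and all convex }\varphi.
\end{equation}

The \emph{greedy profile} $z^*=(h^*,\ell^*)$ at ratio $s\ge1$ hands out the $L$ units one at a time, each to an agent of least current utility. Let $u^*$ be its utility vector, and let $x=\min_iu^*_i$. Then
\begin{equation}\label{eq:greedy}
\ell^*_i\ge1\ \Longrightarrow\ u^*_i\le x+1.
\end{equation}
By \eqref{eq:decmin} with $\varphi(y)=(1-y)_+$, the vector $h^*$ has the fewest zeros in $B$. So if $x=0$, no profile is positive and we discard this $H$. From now on, $x\ge1$.

To compare profiles, let $\Phi_\theta(u)=\sum_i(u_i-\theta)_+$. Whenever all $u_i\ge1$,
\begin{equation}\label{eq:int}
\sum_i\ln u_i=\sum_iu_i-n-\int_1^\infty\frac{\Phi_\theta(u)}{\theta^2}\,d\theta.
\end{equation}
The sum $\sum_iu_i=sH+L$ is the same for all profiles.

\begin{lemma}\label{lem:greedy}
For every $\theta\notin(x,x+1)$, the greedy profile minimizes $\Phi_\theta$ over all profiles. If $s$ is an integer or $x+1\le s$, it also maximizes $W_s$.
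\end{lemma}

\begin{proof}
Let $(h,\ell)$ be a profile with utilities $u$. For $\theta\le x$, we have $\Phi_\theta(u)\ge\sum_iu_i-n\theta=\Phi_\theta(u^*)$. For $\theta\ge x+1$, \eqref{eq:decmin} and \eqref{eq:greedy} give
\[
\Phi_\theta(u)\ge\sum_i(sh_i-\theta)_+\ge\sum_i(sh^*_i-\theta)_+=\Phi_\theta(u^*).
\]
If $s$ is an integer or $x+1\le s$, every possible utility below $x+1$ is an integer. Then no utility lies in $(x,x+1)$, and each $\Phi_\theta(u)$ is affine in $\theta$ on $[x,x+1]$. So $u^*$ minimizes $\Phi_\theta$ for every $\theta$, and \eqref{eq:int} completes the proof.
\end{proof}

When $2s$ is odd, the loss on $(x,x+1)$ is governed by the parities of the $h_i$. In Appendix~\ref{app} we reduce its minimization to matroid parity and prove the following.

\begin{lemma}\label{lem:half}
Fix $s_0\ge1$ with $2s_0\in\Z$, and fix $\eps\in(0,1)$. A profile $z$ with $W_{s_0}(z)\ge\max W_{s_0}-\eps$ can be found in polynomial time.
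\end{lemma}

\subsection{Rounding the Ratio}

The next lemma is where we gain the second factor of $s$. We compare all profiles with one smooth upper bound. If a profile nearly attains that bound at some ratio, then its value must have nearly the same derivative as the bound there.

\begin{lemma}\label{lem:stable}
Let $s>1$, and suppose that the greedy profile at ratio $s$ has $x+1>s$. Let $s_0$ be a multiple of $1/2$ nearest to $s$, and let $0\le\eps\le1$. Then every profile $z$ with $W_{s_0}(z)\ge\max W_{s_0}-\eps$ satisfies
\[
W_s(z)\ge\max W_s-\frac{4\|2s\|}{s^2}-5\sqrt\eps.
\]
\end{lemma}

\begin{proof}
Since $x\ge1$ and $x+1>s$, we have $x\ge s/2$. Define
\[
\psi(y)=\begin{cases}\ln x-1+y/x,&0\le y\le x,\\ \ln y,&y\ge x.\end{cases}
\]
This function is concave and differentiable, is at least $\ln$, and has slope at most $1/x$. Hence $\ln(y+y')\le\psi(y)+y'/x$ for $y,y'\ge0$. For a positive profile $z'=(h,\ell)$ and any real $t$, put
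\[
D_{z'}(t)=\frac1n\Big(\frac Lx+\sum_i\psi(e^th^*_i)-\sum_i\ln(e^th_i+\ell_i)\Big).
\]
By the preceding inequality and \eqref{eq:decmin} with $\varphi(y)=-\psi(e^ty)$, we have $D_{z'}(t)\ge0$ for all real $t$. The only part of $D_{z'}(t)$ that depends on $z'$ is $-W_{e^t}(z')$.

\emph{The function $\sqrt{D_{z'}}$ changes slowly.} Write $D=D_{z'}$. Then
\[
D'(t)=\frac1n\sum_i\min\Big\{1,\frac{e^th^*_i}{x}\Big\}-\frac1n\sum_i\frac{e^th_i}{e^th_i+\ell_i}.
\]
Both averages are non-decreasing and $1$-Lipschitz in $t$, so their difference is $1$-Lipschitz. Thus
\[
0\le D(t+y)\le D(t)+D'(t)y+y^2/2\qquad\text{for all real }y.
\]
Taking $y=-D'(t)$ gives the classical Landau--Glaeser inequality $|D'(t)|\le\sqrt{2D(t)}$. Substituting it back gives
\begin{equation}\label{eq:lip}
\sqrt{D(t+y)}\le\sqrt{D(t)}+|y|/\sqrt2.
\end{equation}

\emph{An optimal profile has small $D$.} From now on, let $t=\ln s$ and $t_0=\ln s_0$. The value $D_{z^*}(t)$ is the average of the terms $\psi(sh^*_i)+\ell^*_i/x-\ln u^*_i$. If $\ell^*_i=0$, then $sh^*_i=u^*_i\ge x$ and the term is zero. Otherwise \eqref{eq:greedy} gives $sh^*_i\le x\le u^*_i\le x+1$, and the term equals
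\[
\frac{u^*_i}{x}-1-\ln\frac{u^*_i}{x}\le\frac12\Big(\frac{u^*_i}{x}-1\Big)^2\le\frac1{2x^2}\le\frac2{s^2}.
\]
A profile $z^\circ$ that maximizes $W_s$ therefore has $D_{z^\circ}(t)\le D_{z^*}(t)\le2/s^2$.

\emph{Comparing $z$ with $z^\circ$.} Let $\delta=\|2s\|=2|s-s_0|\le1/2$. Since $s_0\ge1$, we have $\min\{s,s_0\}\ge4s/5$. Hence $|t-t_0|\le5\delta/(8s)$, and so $\sqrt2\,|t-t_0|\le\delta/s$. By assumption, $D_z(t_0)\le D_{z^\circ}(t_0)+\eps$. Applying \eqref{eq:lip} once to $z$ and once to $z^\circ$ gives
\[
\sqrt{D_z(t)}\le\sqrt{D_{z^\circ}(t)}+\frac\delta s+\sqrt\eps.
\]
Squaring, we conclude that
\[
W_s(z^\circ)-W_s(z)=D_z(t)-D_{z^\circ}(t)\le\frac{2\sqrt2}{s}\Big(\frac\delta s+\sqrt\eps\Big)+\Big(\frac\delta s+\sqrt\eps\Big)^2\le\frac{4\delta}{s^2}+5\sqrt\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume $\eps\le1$. For each $H$, compute the greedy profile at ratio $s$, and discard $H$ if $x=0$. If $x+1\le s$, this profile is optimal for $H$ by Lemma~\ref{lem:greedy}. Otherwise, apply Lemma~\ref{lem:half} at a nearest multiple $s_0$ of $1/2$, with accuracy $(\eps/5)^2$. By Lemma~\ref{lem:stable}, the resulting profile is within $4\|2s\|/s^2+\eps$ of optimal for $H$. Return the allocation given by the best profile found.
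\end{proof}

\section{A Matching Upper Bound for All Value Sets}

When $\omega(A)$ is small, the values in $A$ cluster near $a$ and $c$. We would like to round each marginal value to one of these two. For submodular valuations, we must check that the result does not depend on the order of the items. We adapt the adjacent-swap argument that \cite{FVZ} uses for $\{-1,0,c\}$-submodular valuations.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\omega=\omega(A)$. If $\omega>1/4$, Theorem~\ref{thm:const} gives a factor of $5<e^{7\omega}$. So assume $\omega\le1/4$. By the definition of $\omega$, every $b\in A$ is \emph{low}, meaning $b\le a/(1-\omega)$, or \emph{high}, meaning $b\ge(1-\omega)c$.

\medskip\noindent\textbf{Case 1: $a/(1-\omega)\ge(1-2\omega)c$.}
Here $a>0$ and $c/a\le\big((1-\omega)(1-2\omega)\big)^{-1}\le e^{6\omega}$. Since $a|S|\le v_i(S)\le c|S|$, any allocation whose bundle sizes differ by at most one is a $(c/a)$-approximation.

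\medskip\noindent\textbf{Case 2: $a/(1-\omega)<(1-2\omega)c$.}
Now two values of the same type differ by at most $\omega c$, and every high value exceeds every low value by more than $\omega c$. Add the items of a set $S$ one at a time, and let $r_i(S)$ count the high marginal values that agent $i$ obtains.

To see that the count does not depend on the order, swap two adjacent items $o,o'$ that follow a prefix $P$. We have
\[
v_i(o\mid P)-v_i(o\mid P+o')=v_i(o'\mid P)-v_i(o'\mid P+o)\ge0.
\]
If this difference is at most $\omega c$, each of the two items has the same type in both orders. Otherwise, in both orders, the first item is high and the second is low. In either case the count is unchanged.

Thus $r_i$ is well defined and can be evaluated by value queries. Its marginal $r_i(o\mid S)$ is the indicator that $v_i(o\mid S)$ is high, which does not increase as $S$ grows. So $r_i$ is a matroid rank function, and $v'_i(S)=a|S|+(c-a)r_i(S)$ is $\{a,c\}$-submodular. Comparing marginal values one at a time gives
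\[
(1-\omega)v'_i(S)\le v_i(S)\le v'_i(S)/(1-\omega).
\]
Replacing $v$ by $v'$ therefore loses a factor of at most $(1-\omega)^{-2}\le e^{3\omega}$. If $a=0$, the $v'_i$ are scaled matroid rank functions, for which an exact MNW allocation can be computed in polynomial time \cite{BEF}. If $a>0$, Theorem~\ref{thm:alg} loses a further factor of at most $\exp(4\sigma(A)+\eps)$.
\end{proof}

\section{Conclusions and Future Work}

Assuming $\mathrm{P}\ne\mathrm{NP}$, we have determined the hardness gap of Nash welfare up to a universal constant for every finite set of non-negative integer values. Up to that constant, the hardest instances are additive and use at most three of the values. The bivalued and ternary classes studied in \cite{Akrami1,FVZ} thus already determine the order of the gap for every such set.

Two questions remain. The first concerns the leading constant: we do not know $\radd(A)$ exactly for any hard set, including $\{0,1,2\}$. The second is whether $\rsub(A)=\radd(A)$ for all pairs $A$, or whether general matroids make some pair strictly harder.

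\begin{thebibliography}{99}
\small
\bibitem{Akrami1} H.~Akrami, B.~R.~Chaudhury, M.~Hoefer, K.~Mehlhorn, M.~Schmalhofer, G.~Shahkarami, G.~Varricchio, Q.~Vermande and E.~van Wijland. Maximizing Nash social welfare in 2-value instances. \emph{AAAI}, 2022. arXiv:2107.08965.
\bibitem{Akrami2} H.~Akrami, B.~R.~Chaudhury, M.~Hoefer, K.~Mehlhorn, M.~Schmalhofer, G.~Shahkarami, G.~Varricchio, Q.~Vermande and E.~van Wijland. Maximizing Nash social welfare in 2-value instances: Delineating tractability. arXiv:2207.10949.
\bibitem{BEF} M.~Babaioff, T.~Ezra and U.~Feige. Fair and truthful mechanisms for dichotomous valuations. \emph{AAAI}, 2021.
\bibitem{BKV} S.~Barman, S.~K.~Krishnamurthy and R.~Vaish. Finding fair and efficient allocations. \emph{EC}, 2018.
\bibitem{BKVgreedy} S.~Barman, S.~K.~Krishnamurthy and R.~Vaish. Greedy algorithms for maximizing Nash social welfare. \emph{AAMAS}, 2018.
\bibitem{CVZ} C.~Cousins, V.~Viswanathan and Y.~Zick. Dividing good and better items among agents with bivalued submodular valuations. arXiv:2302.03087.
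\bibitem{FVZ} Z.~Fitzsimmons, V.~Viswanathan and Y.~Zick. On the hardness of fair allocation under ternary valuations. arXiv:2403.00943.
\bibitem{GHM} J.~Garg, M.~Hoefer and K.~Mehlhorn. Approximating the Nash social welfare with budget-additive valuations. \emph{SODA}, 2018.
\bibitem{GHLVV} J.~Garg, E.~Husi\'c, W.~Li, L.~A.~V\'egh and J.~Vondr\'ak. Approximating Nash social welfare by matching and local search. \emph{STOC}, 2023.
\bibitem{Lee} E.~Lee. APX-hardness of maximizing Nash social welfare with indivisible items. \emph{Information Processing Letters} 122, 2017.
\bibitem{LSV} J.~Lee, M.~Sviridenko and J.~Vondr\'ak. Matroid matching: The power of local search. \emph{SIAM Journal on Computing} 42(1), 2013.
\bibitem{LST} J.~K.~Lenstra, D.~B.~Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46, 1990.
\bibitem{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
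\bibitem{Petrank} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity} 4, 1994.
\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{VisAlg} V.~Viswanathan. A better-than-$e^{1/e}$ approximation algorithm for Nash social welfare under additive valuations. arXiv:2607.13340.
\bibitem{VisHard} V.~Viswanathan. Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098.
\bibitem{Vu} T.~N.~A.~Vu, T.~T.~Nguyen, K.~Elbassioni and J.~Rothe. Settling the computational complexity of max-min allocation with ternary valuations. arXiv:2610.05237.
\end{thebibliography}

\appendix

\section{Missing Proof from Section~\ref{sec:two}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
If $s_0$ is an integer, Lemma~\ref{lem:greedy} applies. So let $s_0=d/2$ with $d\ge3$ odd. Take the greedy profile at ratio $s_0$, with least utility $x$, and put $T=2x+1\ge3$ and $K=\lfloor T/d\rfloor\le m$.

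For the rest of the proof we double all utilities, so that $u_i=dh_i+2\ell_i$ is an integer. In these units, $u^*_i\ge T-1$ for all $i$, and $u^*_i\le T+1$ whenever $\ell^*_i\ge1$. By Lemma~\ref{lem:greedy}, $u^*$ minimizes $\Phi_\theta$ for every $\theta\notin(T-1,T+1)$.

Given $h\in B$, call agent $i$ \emph{large} if $h_i>K$, or equivalently if $dh_i>T$. Call her \emph{odd} if she is not large and $T-dh_i$ is odd. Let $o(h)$ be the number of odd agents, and let $E(h)=\sum_i(dh_i-T)_+$. Put
\[
E^*=E(h^*)\qquad\text{and}\qquad Q=dH+2L-nT-E^*.
\]
Every profile satisfies $\sum_i(u_i-T)=E^*+Q$. By \eqref{eq:decmin}, $E(h)\ge E^*$ on $B$.

Let $B'$ be the set of minimizers over $B$ of
\[
\Psi(h)=\sum_i\sum_{j\ge K}(h_i-j)_+,
\]
where $j$ ranges over integers. This set is M-convex by (M2). It contains $h^*$, so membership in it can be tested in polynomial time. Since $h^*$ minimizes $\sum_i(h_i-j)_+$ for each $j\ge K$ separately, so does every member of $B'$. These sums determine the multiset of entries exceeding $K$, which is therefore the same throughout $B'$. In particular, $E(h)=E^*$ on $B'$. Since $E(h)+o(h)\equiv dH-nT\pmod2$, we also have $o(h)\equiv Q\pmod2$ on $B'$. Let $o_{\min}=\min_{h\in B'}o(h)$.

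\medskip\noindent\textbf{Step 1: Canonical profiles.}
Call a profile $(h,\ell)$ \emph{canonical} if $h\in B'$, large agents have $\ell_i=0$, odd agents have utility $T-1$ or $T+1$, and all remaining agents have utility $T$. The condition $\sum_i\ell_i=L$ then says that exactly $(o(h)+Q)/2$ odd agents have utility $T+1$. So $h\in B'$ extends to a canonical profile if and only if $o(h)\ge|Q|$. The greedy profile is canonical, which shows that $o(h^*)\ge|Q|$.

A canonical profile has no utility below $T-1$, and its multiset of utilities above $T+1$ is that of $u^*$. It therefore minimizes $\Phi_\theta$ for every $\theta\notin(T-1,T+1)$. It also satisfies
\begin{equation}\label{eq:canon}
\Phi_T(u)=E^*+\frac{o(h)+Q}{2}.
\end{equation}

\medskip\noindent\textbf{Step 2: A lower bound on $\Phi_T$.}
We first show that $E(h)+o(h)\ge E^*+o_{\min}$ for all $h\in B$. Write $E(h)+o(h)=\sum_i\chi(h_i)$, where $\chi(j)=dj-T$ for $j>K$ and $\chi(j)=(T-dj)\bmod2$ for $j\le K$. The increment $\chi(j+1)-\chi(j)$ is always odd. It equals $\pm1$ for $j<K$ and equals $d$ for $j>K$. For $j=K$ it lies in $[0,d]$, and hence in $[1,d]$.

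If $h\notin B'$, then by (M2) some exchange within $B$, say from $i$ to $i'$, lowers $\Psi$. This means that $(h_i-K)_+>(h_{i'}+1-K)_+$, so $h_i-1\ge K$ and $h_i-1>h_{i'}$. The increment of $\chi$ at $h_i-1$ is then at least its increment at $h_{i'}$. So the exchange does not increase $E+o$. Repeating this step leads into $B'$, which proves the inequality.

Now let $(h,\ell)$ be any profile, with utilities $u$. We have $\Phi_T(u)\ge E(h)\ge E^*$ and $\Phi_T(u)\ge\sum_i(u_i-T)=E^*+Q$. Moreover,
\[
2\Phi_T(u)-(E^*+Q)=\sum_i|u_i-T|\ge E(h)+o(h)\ge E^*+o_{\min}.
\]
Together, these three bounds give
\begin{equation}\label{eq:lb}
\Phi_T(u)\ge E^*+\frac{\max\{o_{\min},|Q|\}+Q}{2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Approximating $o_{\min}$.}
Let $\pi=T\bmod2$. For $h\in B'$, put $y_i=\min\{h_i,K\}+\pi$ and $\nu(h)=\sum_i\lfloor y_i/2\rfloor$. An agent who is not large is odd exactly when $y_i$ is odd, and every large agent has $y_i=K+\pi$. Both $\sum_iy_i$ and the number of large agents are constant on $B'$. Hence $o(h)+2\nu(h)$ is constant on $B'$.

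Let each $F_i$ consist of $\lfloor(K+\pi)/2\rfloor$ disjoint pairs, and take the matroid that (M3) defines from $B'$ and $\pi$. The optimum of its parity problem is $\max_{B'}\nu\le n(K+1)/2\le nT/2$. To test whether a set $F$ is independent, minimize $\sum_i(|F\cap F_i|-\pi-h_i)_+$ over $B'$ by exchanges, starting from $h^*$. The objective is separable convex, integral and polynomially bounded. By (M2), this decides independence in polynomial time and finds a witness $h$ if one exists. Theorem~\ref{thm:lsv} thus gives $h\in B'$ with $\nu(h)\ge(1-\eps)\max_{B'}\nu$, and so $o(h)\le o_{\min}+\eps nT$.

If $o(h)<|Q|$, use (M1) to walk from $h^*$ to $h$ by exchanges within $B'$. Each step changes $o$ by at most two and keeps $o\equiv Q\pmod2$. Since $o(h^*)\ge|Q|$, some point of the walk has $o=|Q|$, and we replace $h$ by that point. In either case,
\begin{equation}\label{eq:found}
|Q|\le o(h)\le\max\{o_{\min},|Q|\}+\eps nT.
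\end{equation}

\medskip\noindent\textbf{Step 4: The loss in welfare.}
Extend $h$ to a canonical profile with utilities $u$, and let $u^\circ$ be the utilities of an optimal profile. By Step~1, the difference $\Phi_\theta(u)-\Phi_\theta(u^\circ)$ is non-positive outside $(T-1,T+1)$. By \eqref{eq:canon}, \eqref{eq:lb} and \eqref{eq:found}, it is at most $\eps nT/2$ at $\theta=T$. It is affine between consecutive integers, so the same bound holds on all of $[T-1,T+1]$. Finally, \eqref{eq:int} gives
\[
\sum_i\ln u^\circ_i-\sum_i\ln u_i\le\frac{\eps nT}{2}\int_{T-1}^{T+1}\frac{d\theta}{\theta^2}=\frac{\eps nT}{T^2-1}\le\eps n.\qedhere
\]
\end{proof}

\end{document}
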